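# Best-Case and Worst-Case Pricing of Homogeneous Products under a Logit Model with Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $n\ge2$ homogeneous products whose demand follows a multinomial logit model with a linear network effect of strength $\alpha$. Du, Cooper and Wang (2016) assumed that the seller can choose among the sales equilibria. They proved that equal prices are optimal below a threshold $\hat\alpha$ and that exactly one product is discounted above it. Their upper bound on $\hat\alpha$ exceeds $n/2$. We strengthen this theorem in two ways. First, we place $\hat\alpha$ in an explicit interval of length less than two, show that $\hat\alpha=\log(2n)+o(1)$ for fixed product quality, and prove that optimal sales jump at $\hat\alpha$ whenever $n\ge3$. Second, we remove the assumption on equilibrium selection. When prices are judged by their worst equilibrium, there is again a single threshold $\tilde\alpha$, with equal prices below it and one discounted product above it. Above $\tilde\alpha$, the optimal guarantee is approached by an arbitrarily small additional discount. The two thresholds can be far apart: for fixed quality, $\tilde\alpha\sim n/(e^2\log n)$.

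**Keywords:** Pricing, Choice Models, Network Effects, Multiple Equilibria, Worst-Case Analysis

## 1 Introduction

The appeal of a multi-player game or a messaging service grows with its number of users. A seller of several such products may therefore gain by steering customers toward one of them. The same feedback creates a risk. One price vector can support several patterns of sales, and a discount that pays off when customers coordinate may be costly when they do not.

Du et al. (2016) studied this problem under the multinomial logit (MNL) model. Their main theorem concerns $n$ homogeneous products and a seller who obtains its preferred equilibrium. It gives a threshold $\hat\alpha$ for the network strength, below which the products are treated equally and above which one is boosted. For $n\ge3$, it locates $\hat\alpha$ only between $1/2$ and a number larger than $n/2$. The authors also exhibit an instance in which their optimal prices earn $5.52$ in one equilibrium and $0.13$ in another, and they leave the maximization of worst-case revenue open. We work in the same homogeneous setting and ask three questions. (1) Where is the threshold? (2) Does the structure of the solution survive if the seller cannot choose the equilibrium? (3) If it does, how does the threshold move?

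For the first question, we show that $\tau_n<\hat\alpha<\tau_n+2$, where $\tau_n=\frac{n-1}{n-2}\log(n-1)$ for $n\geq3$ and $\tau_2=1$. For fixed quality, $\hat\alpha=\log(2n)+o(1)$. Beyond the threshold, the boosted product sells at least $(n-1)^2$ times as much as any other.

Our main result answers the other two questions. The worst-case problem also has a single threshold $\tilde\alpha$, and its optimal prices take the same two forms. The best-case and worst-case values agree when $\alpha\le\max\{\hat\alpha,7/2\}$. For fixed quality, however, $\tilde\alpha\sim n/(e^2\log n)$. Thus, with many products, the two criteria recommend different strategies over a wide range of network strengths.

The technical difficulty is that the products compete. Raising the sales of one lowers the demand for the others, so the usual argument based on a least equilibrium does not apply. We follow a curve parameterized by the sales of the cheapest product and take the first equilibrium on it. This gives an upper bound on the worst-case revenue of every price vector. We characterize the maximizers of this bound and then prove that no equilibrium, on or off the curve, undercuts the bound after a small discount.

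Two streams of research are related. The first concerns logit demand with network effects. Brock and Durlauf (2002) study multiplicity of equilibria, Wang and Wang (2017) assortment planning, Chen and Chen (2021) duopoly, Nosrat et al. (2021) one product under mixed logit demand, and Maldonado et al. (2020) logarithmic network effects with a unique long-run equilibrium. Links between social choice models and mean-field spin systems are well known. Our bounds on $\hat\alpha$ use the solution of the Curie–Weiss–Potts model by Ellis and Wang (1990).

The second stream concerns coordination failure. Gordon et al. (2013) describe the risk it poses to a single-product monopolist, and Chen et al. (2011) optimize against the pessimistic equilibrium for one good sold in a social network. The closest work is Du et al. (2018), which solves the worst-case logit problem for one product and compares the two revenues asymptotically; see also Du (2017). We claim nothing new for one product. We know of no earlier solution for several.

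Section 2 gives the model. Sections 3 and 4 treat the best-case and worst-case problems, and Section 5 concludes. Proofs are in the appendices.

## 2 The Model

There are $n\ge2$ products with common intrinsic utility $y\ge0$, unit price sensitivity, and network strength $\alpha>0$. The market has size one. A sales vector $\mathbf q$ is an *equilibrium* at prices $\mathbf p\in\mathbb R^n$ if

$$q_i=\frac{\exp(y-p_i+\alpha q_i)}{1+\sum_{j=1}^n\exp(y-p_j+\alpha q_j)},\qquad i=1,\dots,n.$$

Write $q_0=1-\sum_{i\geq1}q_i$. Each $\mathbf q$ with $q_0,\dots,q_n>0$ is an equilibrium at exactly one price vector. We denote the resulting revenue by $\pi(\mathbf q)$. The best-case and worst-case values are

$$\pi^*=\max_{\mathbf q}\pi(\mathbf q),\qquad \Gamma^*=\sup_{\mathbf p}\Gamma(\mathbf p),$$

where the *guarantee* $\Gamma(\mathbf p)$ is the minimum of $\mathbf p\cdot\mathbf q$ over all equilibria at $\mathbf p$. The supremum need not be attained. We call $\mathbf p$ *worst-case optimal* if it is a limit of price vectors whose guarantees tend to $\Gamma^*$.

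A sales vector is *uniform* if $q_1=\dots=q_n$. It is *boosted* if, after relabeling, $q_1>q_2=\dots=q_n$. Theorem 3.1 of Du et al. (2016) selects a maximizer $\mathbf q^*$ of $\pi$ and shows that it is uniform for $\alpha<\hat\alpha$ and boosted for $\alpha>\hat\alpha$. It also shows that $1/2<\hat\alpha\le\alpha^R$, with $\hat\alpha=\alpha^R$ when $n=2$. Here $\alpha^R>n/2$ solves $y+\log(2\alpha-n)=n/(2\alpha-n)$. By continuity, a uniform vector is still optimal at $\hat\alpha$.

We use the scaled variables $z_i=\alpha q_i$, which satisfy $\sum_{i=0}^nz_i=\alpha$. Put

$$g(s)=se^{-s},\qquad h(s)=s-\log s,\qquad \phi(s)=s^2-s\log s,$$

with $\phi(0)=0$. The equilibrium condition becomes

$$g(z_i)=z_0e^{y-p_i},\quad\text{or equivalently}\quad p_i=y+\log z_0+h(z_i),\tag{1}$$

and the scaled revenue is

$$\alpha\pi=\Pi(\mathbf z)=\sum_{i=1}^n\phi(z_i)+(\alpha-z_0)(y+\log z_0).\tag{2}$$

The function $\phi$ is strictly concave on $[0,1/2]$ and strictly convex on $[1/2,\infty)$, and $\phi'(0+)=\infty$. The derivative of the last term of (2) is $c(z_0)=\alpha/z_0-1-y-\log z_0$, which is strictly decreasing. By (1),

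$$\phi'(z_i)-c(z_0)=p_i+z_i-1/q_0.\tag{3}$$

We call $\mathbf z$ *stationary* if (3) vanishes for all $i\ge1$. Every maximizer of $\pi$ is interior and hence stationary.

Finally, $W$ denotes the Lambert function. When $\alpha=0$, the optimal revenue is $\omega_0=W(ne^{y-1})$, and it is attained at a uniform vector (Li and Huh 2011).

## 3 The Best-Case Problem

Let $\tau_n$ be as in Section 1, and define

$$a_n(s)=\tau_n\left(1+\frac1{W(ne^{y-1+s})}\right).$$

**Theorem 3.1.** *For all $n\ge2$ and $y\ge0$, the following hold.*

*(a) The threshold satisfies*

$$\tau_n<a_n\!\left(\frac{(n+1)\tau_n}{n}\right)\le\hat\alpha\le a_n\!\left(\frac{2\tau_n}{n}\right)<\tau_n+2.$$

*(b) If $\alpha>\hat\alpha$, then $q_1^*\ge(n-1)^2q_2^*$. In particular, $\mathbf q^*$ jumps at $\hat\alpha$ for every $n\ge3$.*

*(c) For fixed $y$, we have $\hat\alpha=\log(2n)+o(1)$ as $n\to\infty$.*

For $n=2$, the bound $a_2(1)$ equals $\alpha^R$ and is exact. For $y=2$, part (a) gives $1.86<\hat\alpha<2.01$ when $n=3$ and $2.36<\hat\alpha<2.61$ when $n=5$. The values computed by Du et al. (2016) are about $1.99$ and $2.513$. For $n=100$ and any $y\geq0$, we obtain $\hat\alpha<6.65$, whereas $\alpha^R>50$.

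To see where $\tau_n$ comes from, put $S=\alpha-z_0$, $x_i=z_i/S$ and $H(\mathbf x)=-\sum_ix_i\log x_i$. Then

$$\Pi=S\big(S\|\mathbf x\|^2+H(\mathbf x)\big)+S\big(y+\log(z_0/S)\big).\tag{4}$$

For fixed $S$, choosing the shares $\mathbf x$ is the Curie–Weiss–Potts variational problem at inverse temperature $2S$. Its solution is due to Ellis and Wang (1990, Theorem 2.1); see also Costeniuc et al. (2005, Theorem 3.1). The case $n=2$ is the classical Curie–Weiss model.

**Lemma 3.2 (Ellis and Wang).** *Consider maximizing $S\|\mathbf x\|^2+H(\mathbf x)$ over probability vectors in $\mathbb R^n$. The uniform vector is a maximizer if and only if $S\le\tau_n$, and it is the only one if $S<\tau_n$. Every nonuniform maximizer is a permutation of a vector with $x_1\ge(n-1)/n$ and $x_2=\dots=x_n$.*

Appendix A combines this lemma with the optimality condition for $S$.

## 4 The Worst-Case Problem

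We now drop the assumption that the seller chooses the equilibrium. Let $\mathbf e_1$ be the first unit vector.

**Theorem 4.1.** *For all $n\ge2$ and $y\ge0$, there is a finite $\tilde\alpha\ge\hat\alpha$ with the following properties.*

*(a) If $\alpha\le\tilde\alpha$, a vector of equal prices attains $\Gamma^*$. It has a worst equilibrium that is uniform, with sales increasing in $\alpha$. If $\alpha<\tilde\alpha$, it is the only worst-case optimal price vector.*

*(b) If $\alpha>\tilde\alpha$, worst-case optimal price vectors exist, and each satisfies $p_1<p_2=\dots=p_n<\infty$ after relabeling. Each supports an equilibrium with revenue $\Gamma^*$ and $q_1>q_2=\dots=q_n>0$. Moreover, $\Gamma(\mathbf p-\epsilon\mathbf e_1)\ge\Gamma^*-\epsilon$ for every $\epsilon>0$.*

*(c) If $\alpha\le\max\{\hat\alpha,7/2\}$, then $\Gamma^*=\pi^*$. If $\hat\alpha<7/2$, then $\tilde\alpha=\hat\alpha$.*

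*(d) For fixed $y$, we have $\tilde\alpha\sim n/(e^2\log n)$ as $n\to\infty$.*

The next theorem describes the solution when the network effect is strong.

**Theorem 4.2.** *Fix $n\ge2$ and $y\ge0$. As $\alpha\to\infty$, both $\Gamma^*$ and the low price $p_1$ equal $y+1+\log\alpha+o(1)$, and the high price satisfies $p_2\sim e^{\alpha-1}/\alpha$. The equilibrium in Theorem 4.1(b) can be chosen so that $q_1\to1$.*

The following comparison explains part (d). A seller who boosts one product must price it low enough to eliminate the equilibrium in which few customers buy it. This limits revenue to about $y+1+\log\alpha$. Equal prices guarantee about $\omega_0\approx\log n-\log\log n+y-1$. The two amounts meet at $\alpha\approx n/(e^2\log n)$.

The rest of this section gives the main steps of the proof. Let $\ell:[0,1/e]\to[0,1]$ be the inverse of $g$ on $[0,1]$. Label the products so that $p_1$ is a lowest price, and put $\Delta_j=p_j-p_1\geq0$. For $t>0$, define

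$$z_0(t)=e^{p_1-y}g(t),\qquad z_j(t)=\ell\big(e^{-\Delta_j}g(t)\big)\quad(j\ge2),$$

$$T(t)=t+z_0(t)+\sum_{j\ge2}z_j(t).$$

By (1), the solutions of $T(t)=\alpha$ correspond to the equilibria with $z_1=t$ and $z_j\le1$ for all $j\ge2$. Since $T(0+)=0$ and $T(\alpha)>\alpha$, there is a smallest solution. We call the associated equilibrium the *first equilibrium*.

Now take a nonnegative $\mathbf z$ with $z_0,z_1>0$ and $\sum_{i=0}^nz_i=\alpha$. Its prices are given by (1), with $p_j=\infty$ if $z_j=0$. Call $\mathbf z$ *admissible* if

- $p_1$ is a lowest price,
- $z_j\le1$ for all $j\ge2$, and
- $T(t)\le\alpha$ for all $t\in(0,z_1]$.

The function $T$ increases on $(0,1]$, so the last condition needs checking only on $[1,z_1]$. In particular, if $z_1,\dots,z_n\le1$, then $\mathbf z$ is admissible once the largest of these entries is labeled $z_1$. Consider

$$V(\alpha)=\max\{\Pi(\mathbf z)/\alpha:\ \mathbf z\text{ admissible}\}.\tag{P}$$

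First equilibria are admissible, so $\Gamma^*\le V$.

Put $w(s)=s/(1-s)$. For an admissible vector with positive entries, define

$$E=p_1z_0-\sum_{j:\Delta_j>0}\Delta_jw(z_j).$$

Up to scaling, $E$ is the marginal revenue from a reduction in the number of non-buyers, with prices held fixed and product 1 absorbing the displaced sales.

**Proposition 4.3.** *Problem (P) has a solution. Every solution has $z_2=\dots=z_n=v$ with $0<v\le\min\{z_1,1/2\}$. It also satisfies $E>0$, $T'(z_1)>0$, and $\Delta:=p_2-p_1\ge z_1-v$.*

These properties let us control all the other equilibria.

**Proposition 4.4.** *Let $\mathbf z$ solve (P), and let $\mathbf p$ be its prices. Then $\Gamma(\mathbf p-\epsilon\mathbf e_1)\ge V-\epsilon$ for all $\epsilon>0$, and also for $\epsilon=0$ if $z_1\le1$. Consequently $\Gamma^*=V$. Up to relabeling, the worst-case optimal prices are exactly the prices of solutions of (P). The function $V$ is continuous.*

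It remains to exclude repeated switching between the two forms. Let $\kappa=1/2$ for $n=2$ and $\kappa=\frac23\log2$ for $n\ge3$. Let $U(\alpha)$ be the largest revenue of a uniform vector with $z_1\le\kappa$.

**Proposition 4.5.** *The function $f=V-U$ is continuous and nonnegative, and it vanishes exactly when (P) has a uniform solution. If (P) has a boosted solution at $\alpha$, then $f(\alpha')>f(\alpha)$ for all $\alpha'>\alpha$ sufficiently close to $\alpha$.*

Appendix B proves these propositions and the two theorems.

## 5 Concluding Remarks

For homogeneous products, the choice between equal prices and a single discount does not depend on an optimistic view of customer coordination. The point at which the seller switches does: for fixed quality, it is of order $\log n$ in the best case and $n/\log n$ in the worst case.

Some questions remain. We give bounds and asymptotics, but no closed form, for $\hat\alpha$ when $n\ge3$. For $\alpha>\tilde\alpha$, we have not proved that the worst-case solution is unique up to relabeling or that its sales are monotone in $\alpha$. Our analysis also does not cover heterogeneous products.

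## Appendix A: Proof of Theorem 3.1

Write $\tau=\tau_n$. By (4), the shares $\mathbf x$ of any optimal vector solve the problem in Lemma 3.2. This proves part (b).

Put $\omega=S/z_0$, so that $\alpha=S(1+1/\omega)$. Multiplying $\phi'(z_i)=c(z_0)$ by $x_i$ and summing gives

$$\omega+\log\omega=y-1+2S\|\mathbf x\|^2+H(\mathbf x).\tag{5}$$

We will use the inequality $\omega+\log\omega\le2\omega-1$.

*Upper bound in (a).* At $\hat\alpha$, take a uniform optimum. Then $S\le\tau$, and (5) gives $\omega=\omega(S):=W(ne^{y-1+2S/n})$. The inequality $\log s\le(s-1/s)/2$ for $s\ge1$ yields $\tau\le n/2$. On $(0,\tau]$ we therefore have

$$\frac{d\log\omega}{d\log S}=\frac{2S/n}{1+\omega}<1.$$

Hence $S(1+1/\omega(S))$ is increasing there, and $\hat\alpha\le a_n(2\tau/n)$. Moreover, $2\omega(\tau)\ge\log n+2\tau/n>\tau$, because $\tau(n-2)/n=\frac{n-1}{n}\log(n-1)<\log n$. Thus $a_n(2\tau/n)<\tau+2$.

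*Lower bound in (a).* For $\alpha>\hat\alpha$, take a boosted optimum, so that $S\ge\tau$. Lemma 3.2 at $\tau$ and the bound $\|\mathbf x\|^2\le1$ give

$$2S\|\mathbf x\|^2+H(\mathbf x)\le\log n+\tau/n+2S-\tau.$$

By (5), $\omega\le\Omega(S):=W(ne^{y-1+2S-\tau+\tau/n})$. For $S\ge\tau$ we have $2\Omega-1\ge\Omega+\log\Omega\ge S-1$, so $(1+\Omega)^2\ge4\Omega\ge2S$. Therefore

$$\frac{d}{dS}\Big(S+\frac S\Omega\Big)=\frac{(1+\Omega)^2-2S}{\Omega(1+\Omega)}\ge0.$$

It follows that $\alpha\ge\tau(1+1/\Omega(\tau))=a_n((n+1)\tau/n)$. Let $\alpha\downarrow\hat\alpha$.

*Part (c).* By (a), $\hat\alpha=\log n+O(1)$. On uniform vectors, the network term $\alpha\|\mathbf q\|^2$ of $\pi$ lies in $[0,\alpha/n]$. Hence

$$\pi^*(\hat\alpha)=\omega_0+o(1)=\log n-\log\log n+y-1+o(1).$$

Letting $\alpha\downarrow\hat\alpha$ also produces an optimum at $\hat\alpha$ with $x_1\ge1-1/n$, and so with $H(\mathbf x)=o(1)$. By (4), $\pi^*(\hat\alpha)=\pi_1(\hat\alpha)+o(1)$, where

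$$\pi_1(\alpha)=\max_{0<\sigma<1}\Big\{\alpha\sigma^2+\sigma\Big(y+\log\frac{1-\sigma}\sigma\Big)\Big\}.$$

Testing $\sigma=1-1/\alpha$ shows that $\pi_1\ge\alpha-O(\log\alpha)$. The second term in braces is bounded above, so the maximizer tends to $1$ as $\alpha\to\infty$. Its first-order condition is

$$\frac1{1-\sigma}-\log(1-\sigma)=2\alpha\sigma-\log\sigma+y.$$

This gives $1-\sigma\sim1/(2\alpha)$ and $\pi_1(\alpha)=\alpha+y-1-\log(2\alpha)+o(1)$. Equate the two expressions for $\pi^*(\hat\alpha)$ and use $\log\hat\alpha=\log\log n+o(1)$. The result is $\hat\alpha=\log(2n)+o(1)$. ∎

## Appendix B: Proofs for Section 4

### B.1 Three lemmas

On $(0,1/e)$ we have $\xi\ell'(\xi)=w(\ell(\xi))$ and $\ell'=e^\ell/(1-\ell)$. Thus $\ell$ is convex, and $\xi\le\ell(\xi)\le e\xi$. Define

$$M(t)=z_0(t)+\sum_{j\ge2}w(z_j(t)).$$

Whenever all $z_j(t)<1$,

$$T'(t)=1-(1-1/t)M(t).\tag{6}$$

With $\theta=g(t)/g(z_1)$, we can also write

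$$T(t)=t+\theta z_0+\sum_{j\ge2}\ell(\theta g(z_j)).\tag{7}$$

Note that $\theta\ge1$ for $t\in[1,z_1]$.

**Lemma B.1.** *Let $\theta\ge1$. On $\{s\in[0,1]:\theta g(s)\le1/e\}$, the function $s\mapsto\ell(\theta g(s))$ is convex. In the interior, its derivative $w(\ell(\theta g(s)))/w(s)$ is nondecreasing and at least $\theta$.*

*Proof.* The formula for the derivative follows from $g'/g=1/w$. The derivative of $\log w(\ell(\xi))$ with respect to $\log\xi$ is $(1-\ell(\xi))^{-2}$, which is increasing and at least one. Integrate it from $\log g(s)$ to $\log g(s)+\log\theta$. ∎

Write $r_j(t)=w(z_j(t))/w(z_j)$. If $z_k$ is the largest of $z_2,\dots,z_n$, then Lemma B.1 gives

$$\theta\le r_j(t)\le r_k(t),\qquad M(t)\le r_k(t)M(z_1)\qquad(1\le t\le z_1).\tag{8}$$

**Lemma B.2.** *Let $\mathbf z$ be admissible with positive entries and prices $\mathbf p$. Let $\mathbf z'\geq0$ have total $\alpha'$ and satisfy $g(z_j')=z_0'e^{y-p_j}$ whenever $\Delta_j>0$. Then*

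$$\sum_{i=1}^np_iz_i'\ge\Pi(\mathbf z)+p_1(\alpha'-\alpha)+E\,(1-z_0'/z_0).$$

*Proof.* Put $\rho=z_0'/z_0$. If $\Delta_j>0$, then $z_j<1$ and $g(z_j')=\rho g(z_j)$. Since $\ell$ gives the smaller preimage under $g$ and is convex,

$$z_j'\ge\ell(\rho g(z_j))\ge z_j+(\rho-1)w(z_j).$$

Substitute this into $\sum_{i\ge1}p_iz_i'=p_1(\alpha'-z_0')+\sum_j\Delta_jz_j'$. ∎

**Lemma B.3.** *Let $\mathbf z$ be admissible with positive entries and $z_1\ge1$. Put $\mathbf z^\epsilon=\mathbf z+\epsilon\mathbf d$, where $\sum_{i=0}^nd_i=0$ and $d_1\ge0$. Suppose that, for all small $\epsilon>0$, the vector $\mathbf z^\epsilon$ has $z_j<1$ and $\Delta_j>0$ for $j\ge2$, and satisfies*

$$d_1(1-1/z_1)M(t)+d_0\theta+\sum_{j\ge2}d_jr_j(t)\le0\qquad(1\le t\le z_1),\tag{9}$$

*with all quantities evaluated at $\mathbf z^\epsilon$. Then $\mathbf z^\epsilon$ is admissible for small $\epsilon$.*

*Proof.* Let $T^\epsilon$ be the function (7) for $\mathbf z^\epsilon$. The left side of (9) is $\partial T^\epsilon(t)/\partial\epsilon$. Given $t\in[1,z_1^\epsilon]$, let $\epsilon_0\ge0$ be the least value with $t\le z_1^{\epsilon_0}$. Either $\epsilon_0=0$ or $t=z_1^{\epsilon_0}$, and in both cases $T^{\epsilon_0}(t)\le\alpha$. Integrate from $\epsilon_0$ to $\epsilon$. ∎

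### B.2 Proof of Proposition 4.3

Small uniform vectors have positive revenue. Admissible vectors satisfy $z_j\le z_1$, so $\Pi\to0$ as $z_1\to0$. Also $\Pi\to-\infty$ as $z_0\to0$. By (7), admissibility is preserved under limits with $z_0,z_1>0$. Hence the admissible vectors with revenue at least a given positive number form a compact set, and a solution $\mathbf z$ exists.

*Step 1: all entries are positive.* If $z_1<1$, all nearby vectors are admissible after relabeling, and the claim follows from $\phi'(0+)=\infty$. So let $z_1\ge1$.

Suppose $z_k=0<z_j$ for some $j,k\ge2$. Moving a little mass from $j$ to $k$ preserves admissibility by (7) and Lemma B.1, and it increases $\Pi$. This is a contradiction.

Suppose instead that $z_2=\dots=z_n=0$. Then $p_1>0$. Choose $p_1'$ with $e^{p_1'-y}=e^{p_1-y}-e\epsilon$, and offer product 2 at $p_1'+\log(1/\epsilon)$. Because $\ell(\xi)\le e\xi$, this does not increase $T$. The least new solution of $T=\alpha$ in $[z_1,\alpha)$ gives an admissible $\mathbf z'$ with $z_0'\le z_0$ and $z_2'\ge\epsilon g(\alpha)$. Thus

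$$\Pi(\mathbf z')\ge\Pi(\mathbf z)-O(\epsilon)+g(\alpha)\,\epsilon\log(1/\epsilon)>\Pi(\mathbf z)$$

for small $\epsilon$, again a contradiction.

*Step 2: $E>0$.* Raise the price of every cheapest product by a small $\epsilon>0$. This strictly increases $T$, so the new first equilibrium $\mathbf z'$ has $z_1'<z_1$. If $z_0'\le z_0$, then (1) gives $z_j'\le z_j$ for all $j\ge2$, and the entries of $\mathbf z'$ sum to less than $\alpha$. Hence $z_0'>z_0$. Optimality and Lemma B.2 give

$$\Pi(\mathbf z)\ge\Pi(\mathbf z')>\sum_{i\ge1}p_iz_i'\ge\Pi(\mathbf z)+E(1-z_0'/z_0).$$

Therefore $E>0$.

*Step 3: $z_j<1$ for $j\ge2$, and $T'(z_1)>0$.* This is immediate from (6) if $z_1<1$, so let $z_1\ge1$. Lower $p_1$ alone by $\epsilon$. This strictly decreases $T$, so the new first equilibrium has $z_1'>z_1$. By (1),

$$z_0'=z_0e^{-s},\qquad h(z_j')=h(z_j)+s\quad(j\geq2),\qquad s=\epsilon+h(z_1')-h(z_1)>0.$$

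Optimality and Lemma B.2 give $E(1-e^{-s})\le\epsilon\alpha$, so $s=O(\epsilon)$ as $\epsilon\to0$. Since the total is unchanged,

$$z_1'-z_1=z_0(1-e^{-s})+\sum_{j\ge2}(z_j-z_j'),\tag{10}$$

and every term on the right is positive.

Suppose $z_j=1$ for some $j\ge2$. Then $g(z_1)\ge g(1)$, so $z_1=1$. Put $\delta=1-z_j'$, which is $O(\sqrt s)$. By (10), $z_1'\ge1+\delta$. Hence

$$\epsilon=h(z_j')-h(z_1')\le h(1-\delta)-h(1+\delta)=O(\delta^3)=O(\epsilon^{3/2}),$$

which is impossible.

Thus all $z_j<1$, and (10) gives $z_1'-z_1=M(z_1)s+O(s^2)$. By (6) and the formula for $s$, we obtain $\epsilon=T'(z_1)s+O(s^2)$. Since $s=O(\epsilon)$, this forces $T'(z_1)>0$.

*Step 4: transferring sales to product 1.* Let $v=\max_{j\ge2}z_j$, and let $K$ be the set of indices $j\ge2$ attaining it. Take $d_1=1$, $d_j=-1/|K|$ for $j\in K$, and all other $d_i=0$. We claim that $\mathbf z+\epsilon\mathbf d$ is admissible for small $\epsilon>0$.

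This is clear if $z_1<1$. If $z_1\ge1$, Step 3 gives $(1-1/z_1)M(z_1)<1$, and this persists for small $\epsilon$. For $k\in K$, the derivative of $\Delta_k=h(z_k)-h(z_1)$ along the direction is

$$\frac1{|K|\,w(z_k)}-\Big(1-\frac1{z_1}\Big)>0,$$

because $|K|w(z_k)\le M(z_1)$. The entries indexed by $K$ remain the largest of $z_2,\dots,z_n$, so all $\Delta_j$ are positive for small $\epsilon>0$. By (8), the left side of (9) is

$$(1-1/z_1)M(t)-r_k(t)\le r_k(t)\big[(1-1/z_1)M(z_1)-1\big]<0.$$

Lemma B.3 proves the claim.

Optimality now gives

$$\phi(z_1+\epsilon)+|K|\,\phi(v-\epsilon/|K|)\le\phi(z_1)+|K|\,\phi(v).$$

Since $z_1\ge v$ and $\phi$ is strictly convex on $[1/2,\infty)$, this excludes $v>1/2$. It also gives $\phi'(z_1)\le\phi'(v)$. By (3), this last inequality says that $p_k-p_1\ge z_1-v$ for $k\in K$.

*Step 5: equalizing the other products.* Replace $z_2,\dots,z_n$ by their mean. By (7), Lemma B.1 and Jensen's inequality, the new vector is admissible. Since $\phi$ is strictly concave on $[0,1/2]$, revenue increases unless these entries were already equal. ∎

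### B.3 Proof of Proposition 4.4

Let $\mathbf z'$ be any equilibrium at $\mathbf p-\epsilon\mathbf e_1$. We first show that $z_0'\le z_0$.

Suppose not. By (1), $g(z_i')>g(z_i)$ for every $i\ge1$. Hence $z_j'>v$ for all $j\ge2$, and so $z_1'<z_1$. If $z_1\le1$, this contradicts $g(z_1')>g(z_1)$, even when $\epsilon=0$. Assume then that $z_1>1$ and $\epsilon>0$.

If $z_j'\le1$ for all $j\ge2$, then $z_1'$ solves $T=\alpha$ for the discounted prices. The discount strictly lowers $T$. So the original function satisfies $T(z_1')>\alpha$, contrary to admissibility.

Otherwise $z_j'>1$ for some $j\ge2$. From $h(z_j')-h(z_1')=\Delta+\epsilon$ and $2s-\log s>1$, we get

$$z_1'+z_j'=\Delta+\epsilon+\log z_j'+(2z_1'-\log z_1')>z_1-v+1\ge z_1+v.$$

All remaining entries, including $z_0'$, have also increased. The total therefore exceeds $\alpha$, a contradiction.

Thus $z_0'\le z_0$. By Lemma B.2 and $E>0$, the scaled revenue of $\mathbf z'$ is at least $\Pi(\mathbf z)-\epsilon z_1'\geq\alpha(V-\epsilon)$. This proves the guarantee. It follows that $\Gamma^*=V$ and that $\mathbf p$ is worst-case optimal.

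Conversely, suppose $\Gamma(\mathbf p^m)\to V$. After relabeling, the first equilibria at $\mathbf p^m$ are admissible, and their revenues tend to $V$. By compactness, a subsequence converges to a solution of (P). Its entries are positive, so the corresponding prices converge to its prices.

The same compactness argument, with $\alpha$ varying, shows that $V$ is upper semicontinuous. For fixed $\mathbf p$, a limit of equilibria is an equilibrium, so $\Gamma(\mathbf p)$ is lower semicontinuous in $\alpha$. The supremum $\Gamma^*=V$ is therefore lower semicontinuous as well. ∎

### B.4 Proof of Proposition 4.5

The vectors defining $U$ are admissible, so $f\ge0$. A uniform solution of (P) has common entry $u\le1/2$. If $n\ge3$ and $u>\kappa$, replace three of its entries by $(2u,u/2,u/2)$. The result is admissible, and $\Pi$ increases by $\frac32u^2-u\log2>0$. Hence $u\le\kappa$, and $f=0$ exactly when a uniform solution exists.

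By strict concavity, $U(\alpha)$ has a unique maximizer $\mathbf q^u$. Both $U$ and $\mathbf q^u$ are continuous in $\alpha$, so $f$ is continuous. The common entry $u=\alpha q_1^u$ satisfies

$$\phi'(u)\ge c(\alpha-nu).\tag{11}$$

For $\alpha'>\alpha$, the vector $\mathbf q^u(\alpha')$ is feasible for $U(\alpha)$. Thus

$$U(\alpha')\le U(\alpha)+(\alpha'-\alpha)\|\mathbf q^u(\alpha')\|^2.$$

It therefore suffices to show that, when a boosted solution $\mathbf z$ exists, the lower right derivative of $V$ exceeds $\|\mathbf q^u\|^2$. Such a solution has $\Delta>0$, so $T$ is smooth.

*Case 1: $T(t)<\alpha$ for all $t<z_1$.* Since also $T'(z_1)>0$, admissibility persists under small changes of $\alpha$ and $\mathbf q$. Hence $\mathbf z$ is stationary. Holding $\mathbf q$ fixed shows that the lower right derivative of $V$ is at least $\|\mathbf q\|^2$.

Put $S=\alpha-z_0$, and suppose $S<nu$. By (11),

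$$\phi'(v)=c(z_0)<c(\alpha-nu)\le\phi'(u).$$

Since $u,v\le1/2$, this gives $v>u$ and so $S>nu$, a contradiction. Therefore $S\ge nu$, and

$$\alpha^2\|\mathbf q\|^2>S^2/n\ge nu^2=\alpha^2\|\mathbf q^u\|^2.$$

*Case 2: $T(t^*)=\alpha$ for some $t^*<z_1$.* Then $T'(t^*)=0$, so $t^*>1$ by (6). Write $v(t)=z_2(t)$ and $\bar v=v(1)=\max_tv(t)$. Proposition 4.3 gives

$$h(\bar v)=1+\Delta\ge1+z_1-v\ge1+z_1-\bar v.\tag{12}$$

In particular $h(\bar v)>3/2>h(1/2)$, so $\bar v<1/2$.

Since $T'(z_1)>0$, we have $T''(t)>0$ at some $t\in(t^*,z_1)$. Differentiating (6) gives

$$T''(t)=-\frac{M(t)}{t^2}+\frac{(t-1)^2}{t^2}\left[z_0(t)+\frac{(n-1)w(v(t))}{(1-v(t))^2}\right]\le\frac{M(t)}{t^2}\left[\frac{(t-1)^2}{(1-\bar v)^2}-1\right].$$

Thus $z_1>2-\bar v$, and (12) yields $3\bar v-\log\bar v>3$. The convex function $3s-\log s$ is below $3$ at $s=0.06$ and at $s=1/2$. Therefore $\bar v<0.06$ and $z_1>1.94$.

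Next, $T'(z_1)>0$ gives $\alpha-z_1\le M(z_1)<z_1/(z_1-1)$. Hence

$$q_1=z_1/\alpha>1-1/z_1>0.48.$$

By (12), $\bar v\le e^{2\bar v-1-z_1}$, so

$$\alpha\,w(\bar v)<\frac{z_1e^{-z_1}e^{-0.88}}{0.48\cdot0.94}<1.$$

For $t\in[1,z_1]$, it follows that

$$M(t)=T(t)-t+(n-1)v(t)\,w(v(t))\le\alpha-1+\alpha\,w(\bar v)<\alpha.\tag{13}$$

Now replace $\alpha$ by $\lambda\alpha$, with $\lambda>1$ close to one, and raise $p_1$ alone by $\log\lambda$. The derivative of $T(t)$ with respect to $p_1$ is $M(t)$. By (13) and compactness, the new function is below $\alpha+\alpha\log\lambda\le\lambda\alpha$ on $[1,z_1]$, and hence on $(0,z_1]$. The new first equilibrium therefore has $z_1'>z_1$ and $z_0'<\lambda z_0$. Lemma B.2 gives

$$\lambda\alpha V(\lambda\alpha)\ge\alpha V(\alpha)+(\lambda-1)(\alpha p_1-E)+z_1\log\lambda.$$

Since $w(v)\ge v$,

$$\alpha p_1-E=p_1(\alpha-z_0)+(n-1)\Delta\,w(v)\ge\alpha V(\alpha).\tag{14}$$

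Thus $V(\lambda\alpha)\ge V(\alpha)+q_1(\log\lambda)/\lambda$, and the lower right derivative of $V$ exceeds $0.48/\alpha$.

On the other hand, $\alpha\|\mathbf q^u\|^2=nu^2/\alpha$. For $n\ge3$, this is at most $u\le\kappa<0.47$. For $n=2$, it is at most $1/(2\alpha)<0.26$. ∎

### B.5 Revenue bounds

**Lemma B.4.**

*(i) $V(\alpha)\ge y+1+\log\alpha-\eta(\alpha)$, where $\eta$ does not depend on $n$ and $\eta(\alpha)\to0$ as $\alpha\to\infty$.*

*(ii) If $\alpha\ge2$, every boosted solution of (P) satisfies $V<p_1<y+1+\log\alpha$.*

*(iii) If (P) has a uniform solution, then $V\le\omega_0+\min\{1/2,\alpha/n\}$.*

*Proof.* (i) Fix $\delta\in(0,1)$, and offer only product 1, with $e^{p_1-y}=(1-\delta)e\alpha$. Since $g\le1/e$, we have $T(t)<\alpha$ for $t<\delta\alpha$. For large $\alpha$ and $\delta\alpha\le t\le\alpha-1$, we have $z_0(t)\le e\alpha g(\delta\alpha)<1$, so again $T(t)<\alpha$. The first equilibrium thus earns at least $(1-1/\alpha)p_1$. Let $\alpha\to\infty$ and then $\delta\to0$.

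(ii) The inequality $V<p_1$ follows from (14), which holds at every solution, and $E>0$. If $z_1\ge1$, then $T(1)\le\alpha$ gives $e^{p_1-y-1}<\alpha$.

If $z_1<1$, the solution is stationary. Then $\phi'(z_1)=\phi'(v)$ forces $z_1>1/2$, and (3) gives $p_1=1/q_0-z_1$. When $q_0>1/2$, we obtain $p_1<3/2<1+\log2$. When $q_0\le1/2$, equation (1) gives

$$p_1<y+\log(\alpha/2)+h(1/2)=y+\log\alpha+1/2.$$

(iii) The network term $\alpha\|\mathbf q\|^2$ is at most $\min\{1/2,\alpha/n\}$, because $z_1\le1/2$. The rest of $\pi$ is at most $\omega_0$. ∎

### B.6 Proof of Theorem 4.1

*Parts (a) and (b).* Let $\tilde\alpha$ be the infimum of the values of $\alpha$ at which (P) has a boosted solution. It is finite by Lemma B.4(i) and (iii).

Suppose a boosted solution exists at $\alpha_0$, and let $\alpha_1>\alpha_0$. By Proposition 4.5, the maximum of $f$ on $[\alpha_0,\alpha_1]$ is positive. Where it is attained, all solutions are boosted. By the same proposition, it cannot be attained before $\alpha_1$. Thus $f(\alpha_1)>0$. Consequently all solutions are boosted when $\alpha>\tilde\alpha$, and Propositions 4.3 and 4.4 give (b).

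For $\alpha\le\hat\alpha$, some uniform vector maximizes $\pi$. Its scaled entries are at most $1/2$, since otherwise a transfer between two products would increase revenue. It is therefore admissible, and $V=\pi^*$ and $f=0$. This proves $\tilde\alpha\ge\hat\alpha$.

For $\alpha<\tilde\alpha$, all solutions are uniform, so they equal $\mathbf q^u$. By continuity, $f(\tilde\alpha)=0$ too. Proposition 4.4 with $\epsilon=0$ shows that the corresponding equal prices attain $\Gamma^*$ and that $\mathbf q^u$ is a worst equilibrium. The solution is stationary, so its common sales level $q\le1/(2\alpha)$ satisfies

$$2\alpha q-\log q-\frac1{1-nq}+\log(1-nq)+y=0.$$

The left side increases in $\alpha$ and strictly decreases in $q$ for $q\le1/(2\alpha)$. Hence $q$ increases in $\alpha$, which completes (a).

*Part (c).* We have already treated $\alpha\le\hat\alpha$. Let $\hat\alpha<\alpha\le7/2$, and let $\mathbf z$ be a boosted maximizer of $\pi$. Stationarity gives $v<1/2$ and $\Delta=z_1-v>0$.

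Suppose $\mathbf z$ is not admissible. Take the right endpoint $t\le z_1$ of a component of $\{t\in(0,z_1):T(t)>\alpha\}$. Then $T(t)=\alpha$ and $T'(t)\le0$. By (6), $t>1$ and $M(t)\ge t/(t-1)$. With $\bar v=z_2(1)$,

$$\alpha\ge t+(1-\bar v)M(t)\ge t+\frac{(1-\bar v)t}{t-1}\ge\big(1+\sqrt{1-\bar v}\big)^2.$$

As in (12), $\bar v<1/2$ and $2\bar v-\log\bar v>2$. Hence $\bar v<0.21$ and $\alpha>3.56$, a contradiction.

So $\mathbf z$ is admissible. Thus $\Gamma^*=\pi^*$, and (P) has a boosted solution. Both claims in (c) follow.

*Part (d).* Theorem 3.1 gives $\tilde\alpha\ge\hat\alpha\to\infty$. Letting $\alpha\downarrow\tilde\alpha$ in Lemma B.4(i) and (ii) yields

$$V(\tilde\alpha)=y+1+\log\tilde\alpha+o(1).$$

By Lemma B.4(iii), $\tilde\alpha=O(e^{\omega_0})=O(n/\omega_0)=o(n)$, and hence $V(\tilde\alpha)\le\omega_0+o(1)$.

For large $n$, the optimal sales vector of the model without network effects has $\tilde\alpha q_i\le\tilde\alpha/n\le1$. It is admissible at $\tilde\alpha$ and earns at least $\omega_0$. Therefore $V(\tilde\alpha)=\omega_0+o(1)$, and

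$$\tilde\alpha\sim e^{\omega_0-y-1}=\frac{n}{e^2\omega_0}\sim\frac{n}{e^2\log n}.\qquad∎$$

### B.7 Proof of Theorem 4.2

Take the equilibrium given by a solution of (P). Lemma B.4(i) and (ii) give the claims about $\Gamma^*$ and $p_1$.

Since $\Delta v\le\phi(v)\le1$, we have $V=p_1(1-q_0)+O(1/\alpha)$. Hence $q_0\to0$, and $q_1\to1$ because $v\le1/2$. Then $z_0=e^{p_1-y}g(z_1)\to0$, and $g(v)\le g(z_1)\to0$. It follows that $v\to0$ and $z_1=\alpha-o(1)$. Consequently

$$c(z_0)\sim1/q_0\sim e^{\alpha-1}/\alpha,\qquad M(z_1)\to0.$$

Also $\Delta\ge z_1-v\to\infty$, so $\bar v=z_2(1)\to0$.

We apply Lemma B.3 twice. First take $d_0=1$, $d_1=0$, and $d_j=-1/(n-1)$ for $j\ge2$. Condition (9) holds by (8), so optimality gives $c(z_0)\le\phi'(v)$.

Next fix $\delta>0$, and take $d_0=-1-\delta$, $d_1=\delta$, and $d_j=1/(n-1)$ for $j\geq2$. Because $w(s)=g(s)e^s/(1-s)$, we have $r_2(t)\le\theta e^{\bar v}/(1-\bar v)$. By (8), the left side of (9) is at most

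$$\theta\left[\big(1+\delta M(z_1)\big)\frac{e^{\bar v}}{1-\bar v}-(1+\delta)\right].$$

This is negative for large $\alpha$ and remains so for small $\epsilon$. Optimality gives $\phi'(v)+\delta\phi'(z_1)\le(1+\delta)c(z_0)$, and $\phi'(z_1)>0$.

Since $\delta$ is arbitrary, $\phi'(v)\sim c(z_0)$. By (3), $p_2\sim1/q_0\sim e^{\alpha-1}/\alpha$. ∎
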